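# The Cost of Multiplicative Uncertainties in a Bounded Errors-in-Variables Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bounded errors-in-variables problem when the coefficient matrix is a product of real factors, $k$ of which are uncertain by less than their smallest singular value. Indefinite regularization solves the case $k=1$. We show that it reaches the optimal residual for every $k$ if the uncertainty bounds may be exceeded by a factor $3k$. It cannot always do so with a factor below $\cot(\pi/4k)$, and this value is exact for $k\le4$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method achieves a factor $k^{1-\gamma}$ with $\gamma>0$, even for one unknown. If the bounds must be respected, the problem is NP-hard for one unknown and four equations, with $k$ part of the input.

**Key words.** errors-in-variables, multiplicative uncertainty, indefinite regularization, semidefinite relaxation, hardness of approximation

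**AMS subject classifications.** 65F20, 68Q17, 90C22, 90C26

## 1. Introduction

Chandrasekaran, Golub, Gu, and Sayed [1] proposed to fit an inconsistent system $Ax\approx b$ by minimizing $\|(A+\delta A)x-b\|$ jointly over $x$ and over corrections with $\|\delta A\|\le\eta$. Unlike total least squares, this formulation limits how far the matrix may move. The problem is not convex, yet under a nondegeneracy condition it is solved by one SVD and one secular equation. The root $\alpha$ of that equation determines an indefinite regularized cost $\|Ax-b\|^2-\alpha\|x\|^2$, which the solution minimizes. The degenerate case was treated in [2].

The conclusion of [1] names multiplicative uncertainties and uncertain weights as possible extensions. Such models arise when a signal passes through several imperfectly known stages. Min-max problems with several sources of uncertainty were studied in [3, 4]. We are not aware of a corresponding analysis of the min-min problem.

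Here we determine how far the approach of [1] carries. Suppose that the coefficient matrix is a product with $k$ uncertain factors, each with an unstructured perturbation too small to destroy its full column rank. We measure a method by the factor by which it must exceed the uncertainty bounds in order to reach the optimal residual.

For indefinite regularization, with one parameter per uncertain factor, the worst-case factor lies between $\cot(\pi/4k)\approx1.27k$ and $3k$. It equals $\cot(\pi/4k)$ for $k\le4$. Thus it is $1$ for the problem of [1] and $1+\sqrt2$ for two uncertain factors. This result is stated in section 4.5.

No efficient method does much better as $k$ grows. It is NP-hard to achieve $k^{1-\gamma}$ for any fixed $\gamma>0$. Under the exponential time hypothesis (ETH), even $k/(\log k)^{2+\gamma}$ cannot be achieved in polynomial time. The hard instances have one unknown, equal uncertainty bounds, and individually well-conditioned factors whose order grows with $k$. When the bounds may not be exceeded, factors of order four suffice for NP-hardness. These results are stated in section 5.4. Section 6 treats uncertain weights and shows that the critical exponent drops from $1$ to $1/2$ for complex data.

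## 2. Problem statement

We write $\|\cdot\|$ for the Euclidean and spectral norms and $e_i$ for the coordinate vectors. All data are real until section 6.

Let $A_1,\dots,A_\ell$ be matrices of full column rank whose product $A_\ell\cdots A_1$ is $m\times n$, and let $b\in\mathbb R^m$. Each factor comes with a bound $\eta_j$ satisfying

$$0\le\eta_j<\sigma_{\min}(A_j). \tag{2.1}$$

This is condition (3.17) of [1], imposed on each factor. Put $J=\{j:\eta_j>0\}$ and $k=|J|\ge1$. The factors outside $J$ are known exactly.

**Problem 1.** *For $\theta\ge1$, define*

$$\rho(\theta)=\inf_x\ \min_{\|\delta A_j\|\le\theta\eta_j}\ \big\|(A_\ell+\delta A_\ell)\cdots(A_1+\delta A_1)x-b\big\| . \tag{2.2}$$

*Determine $\rho(1)$ and an estimate $x$ that attains it.*

The problem of [1] is the case $\ell=1$. A relative error $(I+\delta A)A$ is described by two factors, one of them exact. A known invertible weight on the residual can be absorbed into $b$ and an exact last factor. We call (2.2) *nondegenerate* if its value is positive and (2.1) holds for the bounds $\theta\eta_j$.

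### 2.1. Inflating the bounds

Uncertainty bounds are seldom known precisely. It is therefore reasonable to accept an estimate that reaches the residual $\rho(1)$ with corrections of size $\theta\eta_j$, provided that the *inflation factor* $\theta$ is moderate. Any method that does so, to a prescribed tolerance in the residual, also solves the following decision problem.

**Problem 2.** *Given rational data satisfying (2.1) and rational numbers $t_1<t_2$, distinguish the case $\rho(1)\le t_1$ from the case $\rho(\theta)\ge t_2$.*

Here $\theta$ is a prescribed function of $k$. Since $\rho$ is nonincreasing, the problem becomes easier as $\theta$ grows.

### 2.2. A geometric picture

The constants have a simple source. Suppose that the candidate solutions form a plane, so that their directions form a circle of length $\pi$. An uncertain factor requires a correction $p^Tx$ to be at most $\theta$ times a signal $q^Tx$ in magnitude. If $p$ and $q$ are orthonormal, this forbids an open arc of length $2\operatorname{arccot}\theta$. The requirement on the residual forbids one more arc, of length $\pi/2$.

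For $k=1$ and $\theta=1$, the two arcs cannot cover the circle. In general they can cover it exactly when $2k\operatorname{arccot}\theta>\pi/2$, that is, when $\theta<\cot(\pi/4k)$. Section 4 makes this argument precise. Section 5 uses $O(\theta)$ arcs to cover everything except the neighborhoods of two points, and so forces a binary choice.

## 3. An equivalent quadratic problem

Introduce a vector $v_j$ for each $j\in J$, put $v_j=0$ for the other indices, and define

$$y_0=x,\qquad y_j=A_jy_{j-1}+v_j .$$

A matrix $\delta A_j$ with $\delta A_jy_{j-1}=v_j$ and $\|\delta A_j\|\le\theta\eta_j$ exists if and only if $\|v_j\|\le\theta\eta_j\|y_{j-1}\|$. One choice is

$$\delta A_j=v_jy_{j-1}^T/\|y_{j-1}\|^2, \tag{3.1}$$

with $\delta A_j=0$ if $y_{j-1}=0$.

Collect $x$, the $v_j$ for $j\in J$, and a scalar $\tau$ into one vector $\xi$. Define the positive semidefinite quadratic forms

$$P_0(\xi)=\|y_\ell-\tau b\|^2,\qquad P_j(\xi)=\|v_j\|^2,\qquad Q_j(\xi)=\eta_j^2\|y_{j-1}\|^2\quad(j\in J).$$

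We use the same symbol for a form and its matrix. Then

$$\rho(\theta)^2=\inf\{P_0(\xi):\ \tau=1,\ \ P_j(\xi)\le\theta^2Q_j(\xi)\ \text{ for } j\in J\}. \tag{3.2}$$

### 3.1. The regularized bound

Attaching a parameter to each constraint gives the *regularized bound* $\rho_*\le\rho(1)$, defined by

$$\rho_*^2=\sup_{\lambda_j\ge0}\ \inf_{x,v}\Big[\|y_\ell-b\|^2+\sum_{j\in J}\lambda_j\big(\|v_j\|^2-\eta_j^2\|y_{j-1}\|^2\big)\Big]. \tag{3.3}$$

When $\ell=1$, eliminating $v_1$ turns the bracket into

$$\frac{\lambda}{1+\lambda}\big(\|Ax-b\|^2-\alpha\|x\|^2\big),\qquad \alpha=(1+\lambda)\eta^2 .$$

Thus (3.3) is the extension of the indefinite regularization of [1] to several factors.

The dual of (3.3) is the semidefinite program

$$\rho_*^2=\min\{\operatorname{tr}P_0X:\ X\succeq0,\ \ X_{\tau\tau}=1,\ \ \operatorname{tr}P_jX\le\operatorname{tr}Q_jX\ \text{ for } j\in J\}. \tag{3.4}$$

There is no duality gap, because $X=\operatorname{diag}(I,\epsilon I,1)$ is strictly feasible for small $\epsilon>0$.

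To see that the minimum is attained, regard $X$ as the second-moment matrix of a random $\xi$, and write $\|\cdot\|_X$ for the root mean square norm. Feasibility gives

$$\|v_j\|_X\le\eta_j\|y_{j-1}\|_X,\qquad \|y_j\|_X\ge(\sigma_{\min}(A_j)-\eta_j)\|y_{j-1}\|_X .$$

By (2.1), a bound on the objective therefore bounds $\operatorname{tr}X$. For rational data, these two observations give inner and outer radii of polynomial bit length. Hence the ellipsoid method [5] computes $\rho_*$ in time polynomial in the input length and the number of digits required.

### 3.2. Connections to semidefinite relaxation and structured singular values

The closest earlier analysis is that of Luo, Sidiropoulos, Tseng, and Zhang [6]. They minimize $\|x\|^2$ subject to $k$ constraints $x^TQ_jx\ge1$ with $Q_j\succeq0$. Using Gaussian sampling and a planar example, they show that the semidefinite relaxation loses a factor of order $k^2$ in the objective. The order is $k$ for complex data. Indefinite constraints are considered in [7]. We borrow both the sampling and the idea of equally spaced directions. Our setting differs in that each constraint compares two dependent forms and no loss is allowed in the objective.

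Karnin et al. [8] study the related problem of finding a hyperplane through the origin that is far from given points. They prove a linear gap for its relaxation and exclude an approximation scheme.

Robustness problems with structured perturbations are known to be NP-hard [9]. Fu [10], strengthening a sublinear bound of Toker, showed that the real structured singular value is hard to approximate within any factor. That result allows a scalar parameter to be repeated. In Problem 1 each perturbation is a full matrix that occurs once, and a linear factor turns out to be achievable.

Finally, bounded quadratic programs with a fixed number of constraints can be solved to prescribed tolerance in polynomial time [11]. Computational hardness can therefore be expected only for growing $k$.

## 4. Accuracy of the regularized bound

Let $X=BB^T$ solve (3.4), and put $Q_0(\xi)=\rho_*^2\tau^2$. We look for a solution of the form $\xi=Bg$. In sections 4.1–4.3, all forms are regarded as functions of $g$. They then satisfy

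$$\operatorname{tr}P_j\le\operatorname{tr}Q_j\qquad\text{for } j\in J\cup\{0\}, \tag{4.1}$$

and $\tau$ is a nonzero linear function of $g$. Suppose that we find $g$ with

$$\tau\ne0,\qquad P_0(g)\le\theta_0^2Q_0(g),\qquad P_j(g)\le\theta^2Q_j(g)\quad(j\in J). \tag{4.2}$$

Dividing $\xi$ by $\tau$ and using (3.1) then gives an estimate and corrections which show that $\rho(\theta)\le\theta_0\rho_*$.

### 4.1. An eigenvalue inequality

Let $P,Q\succeq0$ with $\operatorname{tr}P\le\operatorname{tr}Q$, and let $\theta\ge1$. Write $z_+$ for the sum of the positive eigenvalues of $Z=\theta^2Q-P$, and $-z_-$ for the sum of its negative eigenvalues. Since $Z\succeq-P$, we have $z_-\le\operatorname{tr}P$. Therefore

$$z_+-z_-=\operatorname{tr}Z\ge(\theta^2-1)\operatorname{tr}P\ge(\theta^2-1)z_-,$$

and hence

$$z_+\ge\theta^2z_- . \tag{4.3}$$

### 4.2. At most four uncertain factors

Choose $X$ to be an extreme point of the compact optimal set of (3.4). It is then also extreme in the feasible set. Its rank $r$ obeys Pataki's bound [12],

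$$r(r+1)/2\le k+1 .$$

Otherwise some nonzero symmetric matrix supported on the range of $X$ would be annihilated by all $k+1$ constraint functionals, and $X$ could be moved both ways along it. For $k\le4$ we obtain $r\le2$, so we may take $g\in\mathbb R^2$.

Let $0<\varphi\le\pi/4$. By (4.3), the form $\cot^2\!\varphi\;Q_j-P_j$ is either positive semidefinite or has eigenvalues $z_+$ and $-z_-$ with $z_-/z_+\le\tan^2\varphi$. It is therefore negative on an open arc of directions of length at most $2\varphi$.

Take $\theta=\cot\varphi$ and $\theta_0=\cot\varphi_0$, where $\varphi,\varphi_0\in(0,\pi/4]$ and $k\varphi+\varphi_0<\pi/2$. The $k+1$ forbidden arcs have total length less than $\pi$, and $\tau$ vanishes in only one direction. Hence (4.2) has a solution. Letting $\varphi_0$ increase to $\pi/2-k\varphi$ gives

$$\rho(\cot\varphi)\le\tan(k\varphi)\,\rho_*\qquad\text{if }\ \varphi\le\frac\pi4\ \text{ and }\ \frac\pi4\le k\varphi<\frac\pi2 . \tag{4.4}$$

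### 4.3. Any number of uncertain factors

Now let $g$ be a standard Gaussian vector, and take $\theta_0=1$.

Fix $j\in J$. In an eigenvector basis,

$$\theta^2Q_j(g)-P_j(g)=z_+\sum_ia_ig_i^2-Y,$$

where the $a_i$ are positive with sum one, and $Y\ge0$ has mean $z_-$ and is independent of the displayed $g_i$. If $z_-=0$, the constraint always holds. Otherwise $z_+>0$ by (4.3).

Let $F$ be the distribution function of $|g_1|$. The variables $U_i=F(|g_i|)$ are independent and uniform on $[0,1]$, and $U_i\le\sqrt{2/\pi}\,|g_i|$. Thus

$$V:=\sum_ia_iU_i\le\sqrt{2/\pi}\,\Big(\sum_ia_ig_i^2\Big)^{1/2}.$$

The density of $V$ is log-concave, supported on $[0,1]$, and symmetric about $1/2$. Its distribution function is therefore convex on $[0,1/2]$, and $\Pr(V<s)\le s$ on that interval. Consequently,

$$\Pr(V<s)\le\min\{2s,\ s+2s^2\}\qquad\text{for all } s\ge0. \tag{4.5}$$

A violation of constraint $j$ implies $V<(2Y/\pi z_+)^{1/2}$. Conditioning on $Y$ and using (4.3), (4.5), and Jensen's inequality, we obtain

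$$\Pr\big(P_j(g)>\theta^2Q_j(g)\big)\le\frac{\sqrt{2/\pi}}{\theta}+\frac4{\pi\theta^2}. \tag{4.6}$$

For the residual, note that $Q_0$ has rank at most one. Either $Q_0-P_0$ is positive semidefinite, or it has the form $z_+g_1^2-Y$ with $Y$ independent of $g_1$ and $\mathbb EY\le z_+$. The function $s\mapsto\Pr(g_1^2\ge s)$ is convex and decreasing. In both cases, therefore,

$$\Pr\big(P_0(g)\le Q_0(g)\big)\ge\Pr(g_1^2\ge1)>0.317 .$$

For $k\ge5$ and $\theta=3k$, the $k$ probabilities in (4.6) sum to less than $0.295$. Also $\tau\ne0$ almost surely. A single sample thus satisfies (4.2) with probability greater than $1/50$, and $\rho(3k)\le\rho_*$. For $k\le4$ the same inequality follows from (4.4), since $\cot(\pi/4k)<3k$.

### 4.4. Examples

Fix $k\ge1$, an angle $\varphi\in(0,\pi/4]$, and $t>0$ with $\arctan t<k\varphi$. Put $\theta=\cot\varphi$. We construct an instance with $\rho_*\le1$ and $\rho(\theta)>t$.

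Choose $\varphi'<\varphi$ with $k\varphi'\ge\arctan t$. For $j=1,\dots,k$, put

$$\psi_j=(2j-k-1)\varphi',\qquad p_j=(\cos\psi_j,\ \sin\psi_j)^T,\qquad q_j=(-\sin\psi_j,\ \cos\psi_j)^T .$$

In $\mathbb R^{k+2}$, let $u_j=(q_j^T,0)^T$ and $f_j=e_{j+2}$. For small $\epsilon>0$, define

$$S_j=I+(\epsilon^{-1}-1)u_ju_j^T+(\epsilon-1)f_jf_j^T,\qquad K=\epsilon^{-1/2}.$$

The unknown is $x\in\mathbb R^2$, the right-hand side is $b=Ke_1$, and the factors act in the following order.

1. An exact factor maps $x$ to $(x_1,x_2,p_1^Tx,\dots,p_k^Tx)^T$.
2. For $j=1,\dots,k$, stage $j$ applies the exact factor $S_j$, then an identity factor with uncertainty bound $\epsilon^2$, and then the exact factor $S_j^{-1}$.
3. The last factor is $\operatorname{diag}(K,1,K,\dots,K)$ and is exact.

*The regularized bound.* Let $x$ be standard Gaussian and put $\tau=x_1$. In stage $j$, use the correction vector $-\epsilon(p_j^Tx)f_j$, whose mean square is $\epsilon^2$. The input to the uncertain factor has component $\epsilon^{-1}q_j^Tx$ along $u_j$, so its mean square is at least $\epsilon^{-2}$. The constraints of (3.4) therefore hold. Stage $j$ sets coordinate $j+2$ to zero, and the final residual is $x_2e_2$. Hence $\rho_*\le1$.

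*The true residual.* If $\|E\|\le\theta\epsilon^2$, then

$$S_j^{-1}(I+E)S_j=I+d_jf_ju_j^T+O(\epsilon),\qquad d_j=\epsilon^{-2}f_j^TEu_j\in[-\theta,\theta].$$

Up to an error $O(\epsilon^{1/2}\|x\|)$, the residual vector thus has the entries

$$K(x_1-1),\qquad x_2,\qquad K(p_j^Tx+d_jq_j^Tx)\quad(j=1,\dots,k).$$

Suppose that $\rho(\theta)\le t$ along a sequence $\epsilon\to0$, and choose solutions with residual norm at most $t+\epsilon$. The first two entries show that $x$ stays bounded. A limit point satisfies

$$x_1=1,\qquad |x_2|\le t,\qquad |p_j^Tx|\le\theta\,|q_j^Tx|\quad\text{for all } j .$$

The polar angle of this $x$ lies in $[-k\varphi',k\varphi']$, so it is within $\varphi'$ of some $\psi_j$. For that index,

$$\theta\,|q_j^Tx|\le\cot\varphi\,\tan\varphi'\,|p_j^Tx|<|p_j^Tx|,$$

a contradiction. Hence $\rho(\theta)>t$ for all sufficiently small $\epsilon$.

### 4.5. Statement of the result

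Sections 3.1 and 4.1–4.4 prove the following.

**Theorem 4.1.** *Consider Problem 1 with real data satisfying (2.1), with $k$ uncertain factors and any number of exact factors.*

1. *We always have $\rho(3k)\le\rho_*\le\rho(1)$. In particular, Problem 2 with $\theta=3k$ can be solved in polynomial time.*
2. *If $k\le4$, then (4.4) holds. In particular, $\rho(\cot(\pi/4k))\le\rho_*$.*
3. *For every $k$, every $\varphi\in(0,\pi/4]$, and every $t>0$ with $\arctan t<k\varphi$, there is an instance with $n=2$ and $m=k+2$ such that $\rho_*\le1$ and $\rho(\cot\varphi)>t$.*

*Consequently, the least inflation factor that guarantees $\rho(\theta)\le\rho_*$ lies between $\cot(\pi/4k)$ and $3k$. For $k\le4$ it equals $\cot(\pi/4k)$, and the constant $\tan(k\varphi)$ in (4.4) is also best possible.*

Taking $k=2$ and $\varphi=\pi/4$ in part 3 shows that inflation cannot be traded for any constant loss in the residual. With two uncertain factors, $\rho(1)$ can already be an arbitrarily large multiple of $\rho_*$.

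## 5. Limits for arbitrary algorithms

The examples above defeat one method. To obtain a bound for all methods, we show that products of well-conditioned uncertain factors can carry out simple computations.

### 5.1. From programs to products

A *program* acts on registers $z\in\mathbb R^m$, starting from $z=e_1$. It has three kinds of instructions, in which $i\ne j$:

- *Add:* $z_i\leftarrow z_i+\beta z_j$, for a given rational $\beta$ with $|\beta|\le1$.
- *Erase:* $z_i\leftarrow0$.
- *Guess:* $z_i\leftarrow z_i+d\,z_j$, where $d$ is a free parameter used only in this instruction.

We consider programs whose output always has the form $(1,w^T)^T$, and define

$$r(\theta)=\min\Big\{\frac{\|w\|}{\sqrt{1+\|w\|^2}}:\ \text{all parameters satisfy } |d|\le\theta\Big\}.$$

The quotient is the distance from $e_1$ to the line spanned by the output.

We call an instance of Problem 1 *plain* if it has the following properties:

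- There is one unknown, and $A_1=b=e_1$.
- All other factors are square, with singular values in $[1/2,2]$.
- Every factor has the same bound $\eta>0$.

We shall approximate $r$ by the function $\rho$ of a plain instance. The construction uses one perturbation estimate repeatedly. Suppose that every product of consecutive matrices among $G_1,G_2,\dots$ has norm at most $R\ge1$, and that $s=\sum\|F_i\|\le1/(2R)$. In the expansion of $\prod(G_i+F_i)$, the terms containing exactly $p$ of the $F_i$ have total norm at most $R^{p+1}s^p$. Hence

$$\Big\|\prod(G_i+F_i)-\prod G_i\Big\|\le2R^2s . \tag{5.1}$$

Let the program have $M$ instructions. Fix $\theta\ge1$ and $\delta\in(0,1)$. Let $R\ge1+\theta$ bound the norm of every run of consecutive instructions with parameters $|d|\le\theta$. Choose a positive integer $L=O(\log(MR/\delta))$ such that

$$\epsilon:=8LR^32^{-L}\qquad\text{satisfies}\qquad4R^2(M+1)\epsilon\le\delta,$$

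and put

$$\eta=\frac{3}{4(4^L-1)}\le4^{-L}.$$

This choice ensures $\theta\eta<1/2$, as well as the smallness condition in each use of (5.1) below. We replace each instruction by factors, and allow perturbations of norm at most $\theta'\eta$, where $1\le\theta'\le\theta$.

An *add* instruction is a single factor, and its error is at most $\theta\eta\le\epsilon$.

An *erase* instruction is replaced by $L$ factors that halve $z_i$. By (5.1), the error is at most $2^{-L}+2L\theta\eta\le\epsilon$.

For a *guess* instruction, let $D$ be the diagonal matrix that doubles $z_j$ and halves $z_i$. We use $L$ factors $D$ followed by $L$ factors $D^{-1}$. A factor that changes the accumulated exponent from $p$ to $p'=p\pm1$ can be written, together with its perturbation $E$, as

$$D^{p'-p}+E=D^{p'}\big(I+D^{-p'}ED^{p}\big)D^{-p}.$$

The outer powers cancel in the product. Moreover,

$$D^{-p'}ED^p=2^{p+p'}E_{ij}\,e_ie_j^T+F,\qquad\|F\|\le2^{L+1}\|E\|\le2\theta\,2^{-L}.$$

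Indeed, the rows other than $i$ contribute at most $2^L\|E\|$ to $\|F\|$, and so does row $i$ without its $j$th entry.

The matrices $I+d\,e_ie_j^T$ multiply by adding their coefficients. The exponent $p+p'$ takes each of the values $1,3,\dots,2L-1$ twice, so $\eta\sum2^{p+p'}=1$. By (5.1), the product of the $2L$ perturbed factors is therefore within $\epsilon$ of $I+d\,e_ie_j^T$ for some $|d|\le\theta'$. Conversely, each such matrix is obtained exactly by taking $E=d\eta\,e_ie_j^T$ in all $2L$ factors.

The perturbed first factor has the form $(I+F)e_1$ with $\|F\|\le\epsilon$. Applying (5.1) to the whole program shows that each perturbed product is within $\delta/2$ of a program output with parameters $|d|\le\theta'$, and conversely. Program outputs have norm at least one, so the normalized vectors differ by at most $\delta$. For a unit vector $u$, the distance from $e_1$ to its span is $\|(u_2,\dots,u_m)\|$. This proves the following lemma.

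**Lemma 5.1.** *A program with $M$ instructions and run bound $R$ yields a plain instance with $k=O(M\log(MR/\delta))$ factors such that $\theta\eta<1/2$ and*

$$|\rho(\theta')-r(\theta')|\le\delta\qquad\text{for }\ 1\le\theta'\le\theta .$$

*The instance can be written down in time polynomial in the size of the program and $\log(R/\delta)$.*

### 5.2. Binary choices that survive inflation

We reduce from positive one-in-three satisfiability, which is NP-complete [13]. An instance is a list of triples of Boolean variables. The question is whether some assignment makes exactly one variable true in each triple. Let $N$ be the number of variables plus the number of triples, which we may assume to be large.

Let $\theta$ be a positive integer and put $\nu=(N\theta)^{-2}$. Let $\Gamma$ consist of the multiples of $1/(4\theta)$ in $[-3/4,3/4]$. We denote the first register by $h$, so that initially $h=1$. The program has four phases.

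1. For each variable $i$, guess $a_i\leftarrow a_i+d\,h$ in a fresh register $a_i$.
2. For each $i$, each $\beta\in\Gamma$, and each of the two pairs of registers $(u,v)=(a_i,h)$ and $(u,v)=(h,a_i)$, take a fresh register $c$ and perform the test
$$c\leftarrow c+v/4,\qquad u\leftarrow u-\beta v,\qquad c\leftarrow c+d\,u,\qquad u\leftarrow u+\beta v .$$
This restores $u$ and leaves
$$c=v/4+d\,(u-\beta v). \tag{5.2}$$
3. For each triple $\{i,j,l\}$, accumulate $h+a_i+a_j+a_l$ in a fresh register.
4. Erase every $a_i$, and add $\nu h$ to one more fresh register.

There are $O(N\theta)$ instructions and registers. Apart from incomplete tests at its two ends, any run is a product of at most four matrices with entries $O(\theta)$, one for each phase. Thus $R=(N\theta)^{O(1)}$. The last register ensures that $r(\theta)\ge\nu/2$ for every instance.

*A satisfying assignment exists.* Set $a_i=1$ for true variables and $a_i=-1$ for false ones. In every test, $|v|=1$ and $|u-\beta v|\ge1/4$, so some $|d|\le1$ makes (5.2) vanish. The registers of phase 3 vanish as well. Hence $r(1)\le\nu$.

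*No satisfying assignment exists.* Allow any parameters with $|d|\le\theta$, and suppose that all test registers have magnitude less than $1/8$. For a given $i$, consider the pair with $|u|\le|v|$, so that $|v|\ge1$. If $|u/v|\le3/4$, then some $\beta\in\Gamma$ is within $1/(8\theta)$ of $u/v$, and (5.2) gives

$$|c|\ge|v|\,(1/4-1/8)\ge1/8,$$

contrary to our supposition. Therefore $3/4<|a_i|<4/3$, and each $a_i$ is within $1/3$ of its sign.

These signs violate some triple. For that triple, one plus the sum of the three signs is a nonzero even integer, so its register has magnitude at least $1$. In all cases, then, $\|w\|\ge1/8$, and $r(\theta)\ge1/\sqrt{65}>0.12$.

Now apply Lemma 5.1 with $\delta=\nu/4$. We obtain a plain instance with

$$\theta\le k=O\big(N\theta\log(N\theta)\big) \tag{5.3}$$

and $\rho(\theta)\ge\nu/4>0$. For large $N$, it satisfies

$$\rho(1)\le2\nu\le1/k\ \ \text{ in the satisfiable case},\qquad\rho(\theta)\ge1/10\ \ \text{ otherwise}. \tag{5.4}$$

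It remains to choose $\theta$. Fix $\gamma\in(0,1)$.

First take $\theta=N^{\lceil3/\gamma\rceil}$. The reduction then runs in polynomial time. For large $N$, (5.3) gives $k/\theta\le N^2\le k^\gamma$, so that $\theta\ge k^{1-\gamma}$.

Next take $\log_2\theta=\lceil N^{1/(1+\gamma/2)}\rceil$. The reduction then takes time $2^{o(N)}$, and (5.3) gives $k/\theta=O((\log k)^{2+\gamma/2})$. Hence $\theta\ge k/(\log k)^{2+\gamma}$ for large $N$. ETH asserts that 3-SAT cannot be solved in time subexponential in the number of variables. By the sparsification lemma [14] and the usual linear-size reduction, it excludes a $2^{o(N)}$ algorithm for positive one-in-three satisfiability.

### 5.3. Four equations

The preceding construction needs a register for every test. Without inflation, four registers $(h,a,s,c)$ are enough.

We reduce from the NP-complete partition problem [13]. Given positive integers $n_1,\dots,n_N$, it asks whether $\sum\pm n_i=0$ for some choice of signs. Put

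$$S=\sum_in_i,\qquad\beta_i=n_i/S,\qquad\nu=2^{-N}S^{-2}.$$

For $i=1,\dots,N$, perform the round

$$a\leftarrow a+d_ih,\quad a\leftarrow a-\beta_is,\quad c\leftarrow c+d_i'a,\quad a\leftarrow a+\beta_is,\quad s\leftarrow s+\beta_ia,\quad a\leftarrow0 .$$

Then erase $s$, and add $c_0h$ to $c$ in $N+1$ equal steps, where $c_0=N+\frac12\sum\beta_i^2+\nu$. For $\theta=1$, every run has norm $O(N)$, because $\sum\beta_i=1$. The output is $(1,0,0,c)^T$, with

$$c=c_0+\sum_id_i'(d_i-\beta_is_{i-1}),\qquad s_i=\sum_{j\le i}\beta_jd_j .$$

Minimizing over $|d_i'|\le1$ gives $c_0-\sum_i|d_i-\beta_is_{i-1}|$. The sum is convex in $(d_1,\dots,d_N)$, so it is largest at a sign vector. There $|\beta_is_{i-1}|\le1$, and the sum equals

$$\sum_i(1-\beta_id_is_{i-1})=N+\frac12\sum_i\beta_i^2-\frac12\Big(\sum_i\beta_id_i\Big)^2 .$$

The least possible value of $c$ is therefore

$$c_{\min}=\nu+\frac1{2S^2}\min_{\pm}\Big(\sum_i\pm n_i\Big)^2\in(0,1],$$

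and $c_{\min}/2\le r(1)\le c_{\min}$.

Lemma 5.1 with $\delta=\nu/4$ now gives a plain instance of polynomial size. If a partition exists, then $0<\rho(1)\le2\nu$. If not, then $\rho(1)\ge1/(4S^2)$. The ratio of these two thresholds is $2^{N-3}$.

### 5.4. Statement of the lower bounds

The two reductions give the following result.

**Theorem 5.2.** *Fix $\gamma\in(0,1)$. The following statements hold even for plain instances that are nondegenerate at the inflation factor in question.*

1. *It is NP-hard to distinguish $\rho(1)\le1/k$ from $\rho(k^{1-\gamma})\ge1/10$, where $k$ and $m$ are part of the input.*
2. *Under ETH, no polynomial-time algorithm makes this distinction when $k^{1-\gamma}$ is replaced by $\max\{1,\ k/(\log k)^{2+\gamma}\}$.*
3. *For $m=4$, with $k$ part of the input, it is NP-hard to approximate $\rho(1)$ within any fixed factor.*

Under ETH, then, the inflation factor of indefinite regularization is within $(\log k)^{2+o(1)}$ of the best that any polynomial-time method can guarantee.

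## 6. Uncertain weights and complex data

Suppose first that the residual in (2.2) is multiplied by a square weight $W+\delta W$, where $\|\delta W\|\le\omega$ and $0<\omega<\sigma_{\min}(W)$. Introduce one more correction vector $v$, with the forms

$$P(\xi)=\|v\|^2,\qquad Q(\xi)=\omega^2\|y_\ell-\tau b\|^2,\qquad P_0(\xi)=\|W(y_\ell-\tau b)+v\|^2 .$$

Strict feasibility and boundedness follow as in section 3.1. Sections 4.1–4.3 use only (4.1), the number of constraints, and the fact that $Q_0$ has rank at most one. Hence parts 1 and 2 of Theorem 4.1 remain valid when the weight is counted as an uncertain factor. In particular, inflation by $1+\sqrt2$ suffices for the cost $\|(W+\delta W)((A+\delta A)x-b)\|$. We do not claim that this constant is sharp for that special case.

Now let the data, the unknowns, and the perturbations be complex. Three steps of the analysis change.

*Rank reduction.* Hermitian matrices of order $r$ form a real space of dimension $r^2$, so the rank bound becomes $r^2\le k+1$. For $k\le2$, the program (3.4) has a solution of rank one, and $\rho_*=\rho(1)$. This is an instance of the known strong duality for two complex quadratic constraints [15].

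*Sampling.* For a standard complex Gaussian vector, the $|g_i|^2$ are exponential variables. In section 4.3, take $U_i=1-e^{-|g_i|^2}\le|g_i|^2$. A violation of constraint $j$ implies $V<Y/z_+$, which has probability at most $2/\theta^2$ by (4.3) and (4.5). The residual constraint holds with probability at least $1/e$, by Jensen's inequality. For $\theta=\sqrt{6k}$, the violation probabilities sum to at most $1/3<1/e$.

*Hardness.* Lemma 5.1 holds unchanged with complex parameters. In section 5.2, replace the interval $[-3/4,3/4]$ by the region

$$\{\zeta\in\mathbb C:\ |\zeta|\le1,\ \ |\zeta-1|\ge1/4,\ \ |\zeta+1|\ge1/4\}.$$

Let $\Gamma$ be a set of $O(\theta^2)$ rational grid points in this region that comes within $1/(8\theta)$ of each of its points. The satisfiable case is unchanged. In the other case, test registers below $1/8$ force $u/v$ to lie within $1/4$ of $\pm1$. Then $a_i$ lies within $1/3$ of $\pm1$, as before. Taking $\nu=(N\theta)^{-3}$, we obtain (5.4) with $k=O(N\theta^2\log(N\theta))$. The choice $\theta=N^{\lceil3/\gamma\rceil}$ gives $\theta\ge\sqrt k/N\ge k^{1/2-\gamma}$ for large $N$.

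**Theorem 6.1.** *For complex data satisfying (2.1), we have $\rho(\sqrt{6k})\le\rho_*\le\rho(1)$, and $\rho_*=\rho(1)$ if $k\le2$. Problem 2 is solvable in polynomial time for $\theta=\sqrt{6k}$. For each fixed $\gamma\in(0,1/2)$, it is NP-hard for $\theta=k^{1/2-\gamma}$.*

## 7. Conclusion

For real data, the exact solution of the bounded errors-in-variables problem by indefinite regularization does not extend in general beyond one uncertain factor. With $k$ such factors the method still applies, at the price of inflating the bounds by a factor of order $k$. No polynomial-time method improves the exponent unless $\mathrm P=\mathrm{NP}$.

Some questions remain open. For $k\ge5$, we have located the worst-case factor of the regularized bound only between $\cot(\pi/4k)$ and $3k$. Our lower bounds on inflation use factors whose order grows with $k$, and we do not know whether an inflation factor depending only on $m$ is achievable. We have also not determined the complexity of Problem 1 for three equations.
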